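# Low-rank matrix recovery with non-quadratic loss: removing the regularity projection oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Zhang and Chen proved global linear convergence for low-rank recovery when the loss is restricted strongly convex and smooth (RSC/RSM) only on the low-rank matrices of a convex set. Their method needs an exact projection onto those matrices. For the infinity norm ball used in one-bit matrix completion, this projection is NP-hard. Their statistical error also carries a factor $\kappa^2\log\kappa$, where $\kappa$ is the condition number.

We remove both the projection and this factor. If the constraint set leaves an entrywise margin $\delta$ around the rank-$r$ ground truth, a convex program followed by randomized rounding can replace the projection. The resulting method converges globally and linearly, and needs RSC/RSM only on feasible matrices of rank $O(r(\kappa+\delta^{-2}\log^2 d))$. When the exact projection is available, the method works for every closed convex set at rank $O(\kappa r)$. In both cases the dependence of the error on the gradient noise is optimal. Without a margin or a projection oracle, recovery is intractable in general.

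## 1 Introduction

We study the recovery of a matrix $X^\natural\in\mathbb R^{d_1\times d_2}$ of rank at most $r$ in the *rank-constrained generalized linear model* (RGLM). The data are $n$ independent pairs $(y_i,A_i)$ with

$$\mathbb P(y_i\mid A_i)\propto\exp\left\{\frac{y_i\langle A_i,X^\natural\rangle-\psi(\langle A_i,X^\natural\rangle)}{c(\sigma)}\right\},$$

where $\psi$ is the log partition function and $c(\sigma)$ sets the noise level. One-bit matrix sensing, one-bit matrix completion and ranking from pairwise comparisons all take this form.

**Nonconvex formulation and the projection oracle.** The negative log-likelihood is, up to scaling,

$$\mathcal L(X)=\frac1n\sum_{i=1}^n\big[\psi(\langle A_i,X\rangle)-y_i\langle A_i,X\rangle\big].$$

For non-quadratic $\psi$, it is typically well conditioned only inside a bounded convex set $\mathcal C$. Write $\mathcal C_k$ for the matrices of rank at most $k$ in $\mathcal C$. Ding, Zhang and Chen [1] introduced the *regularity projection oracle*

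$$\mathcal P_{r,\mathcal C}(Z)\in\operatorname*{arg\,min}_{V\in\mathcal C_r}\|V-Z\|_F \tag{1}$$

and built an averaged projected gradient method (AVPG) on it. Their Theorem 1 assumes $\alpha$-RSC and $\beta$-RSM on $\mathcal C_R$, with tolerances $\epsilon_\alpha,\epsilon_\beta$, where $\kappa=\beta/\alpha$ and $R\asymp r\kappa\log\kappa$. It states that the objective error halves every $O(\kappa\log\kappa)$ iterations, down to order

$$\kappa^2\log\kappa\cdot\frac{r\epsilon_\nabla^2}{\alpha}+\kappa\epsilon_\alpha+\epsilon_\beta,\qquad \epsilon_\nabla:=\|\nabla\mathcal L(X^\natural)\|_{\rm op}. \tag{2}$$

**Goal and challenges.** For Schatten norm balls, (1) reduces to a truncated SVD. Two of the three sampling schemes in [1] require an infinity norm ball instead, and the experiments there substitute a heuristic for the oracle. Our goal is a polynomial-time guarantee for such sets under the same kind of assumption.

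The assumption says nothing about the loss at a matrix that is infeasible or has high rank. Truncating singular values can violate feasibility, while clipping entries can increase the rank. Moreover, linear convergence requires the error of enforcing both constraints to shrink with the distance to $X^\natural$, although the rank stays fixed.

**Our algorithm and contributions.** We replace (1) by a relaxed oracle and use it in an anchored projected gradient method (ANPG).

- **No nonconvex projection onto $\mathcal C_r$.** Under an entrywise margin, one convex program and a rounding step implement the relaxed oracle. The main tool is a rank reduction lemma that controls entrywise and Frobenius errors simultaneously.
- **Smaller statistical error.** We reduce (2) to $O(r\epsilon_\nabla^2/\alpha+\epsilon_\alpha+\epsilon_\beta)$ and return an estimate of rank at most $r$. The resulting distance bound is optimal in $\epsilon_\nabla$ and $\epsilon_\alpha$.
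- **Arbitrary convex sets.** If (1) is available, no margin is needed and rank $O(\kappa r)$ suffices.

**Organization.** Section 1.1 discusses earlier work. Section 2 gives the algorithm and the main theorem, Section 3 applies them to RGLMs, and Section 4 lists limitations. Proofs are in the appendices.

### 1.1 Related work and comparison

**Convex relaxation.** Nuclear norm and max-norm programs handle entrywise constraints in specific sampling models [2, 3, 4], and projected gradient converges linearly on nuclear norm programs up to statistical precision [5]. A squared error of order $r\epsilon_\nabla^2/\alpha^2$ is familiar in that literature [6]. These analyses use curvature of the loss at matrices of unrestricted rank, which the assumption of [1] does not supply.

**Projected gradient method.** Without the set $\mathcal C$, iterative hard thresholding needs rank $O(\kappa^2r)$ [7]. Other thresholding rules reduce this to $O(\kappa r)$ [8]; see also [9]. For sparse least squares, a smaller power of $\kappa$ is conditionally impossible [10]. With an extra constraint, [11] gives local guarantees, and [12] treats sparse vectors in support-preserving sets.

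**Weak proximal oracles.** AVPG descends from [13]. Methods in this family use $O(\kappa\log(1/\epsilon))$ oracle calls under global smoothness and quadratic growth, and the factor $\kappa$ cannot be improved in that oracle model [14]. The rank of their iterates may grow with the iteration count. Centering the oracle at a rank-$r$ truncation of the iterate, as we do, appears in Garber's work [15].

**Entrywise low-rank approximation.** Sketching a factorization with short rows gives a small entrywise error at logarithmic rank [16, 17, 18]. Our rounding starts from this idea. The Frobenius error of the usual sketch does not shrink as the input approaches a low-rank matrix, so it cannot give linear convergence. Lemma 3 supplies that property.

**Comparison.** To our knowledge, no earlier polynomial-time method has a global guarantee under approximate RSC/RSM assumed only on the low-rank matrices of an infinity norm ball. Several of our ingredients are standard. The outer recursion is that of Auslender and Teboulle [19], and its accumulation of errors is as in [20]. Lemma 1 uses relaxed greedy steps [21] inside that recursion, in the manner of conditional gradient sliding [22].

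**Notation.** Let $d=\max\{d_1,d_2,2\}$. We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the Frobenius, operator, nuclear and entrywise maximum norms, and $\mathbb B_\infty(\xi)=\{X:\|X\|_\infty\le\xi\}$. The letters $c,C$ denote positive universal constants. In order estimates, $\log\kappa$ means $\log(2\kappa)$.

## 2 Algorithm and guarantees

In this section $\mathcal C$ is closed and convex, $X^\natural\in\mathcal C_r$, and $\mathcal L$ is any differentiable function.

### 2.1 Algorithm description

Fix the universal constant $\nu=4\cdot901^2$. We have not optimized constants.

**Definition 1.** A *relaxed oracle* $\mathcal Q$ of precision $m$ and rank $k$ takes a matrix $Z$ and an *anchor* $Y$ of rank at most $r$. It returns a pair $(U,V)$ with $V\in\mathcal C_k$ and

$$\|V-Z\|_F^2+\|U-X^\natural\|_F^2+\|U-V\|_F^2+\frac{\|V-Y\|_*^2}{\nu mr}\le\|X^\natural-Z\|_F^2+\frac{\|X^\natural-Y\|_F^2}{m}. \tag{3}$$

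ANPG runs in periods of $T$ iterations, under one of two schedules.

- *Plain:* $T=\lceil64\kappa\rceil$, $\theta_t=1$, and $\bar X=\frac1T\sum_{t=1}^TX_t$.
- *Fast:* $T=\lceil16\sqrt\kappa\rceil$, $\theta_1=1$, $\theta_t>0$ solves $\theta_t^{-2}-\theta_t^{-1}=\theta_{t-1}^{-2}$, and $\bar X=X_T$.

> **Algorithm 1: Anchored projected gradient (ANPG)**
>
> **Input:** any $Y_0$ of rank at most $r$, parameters $\alpha,\beta$, a schedule, and a relaxed oracle of precision $m=T$.
>
> For each period $j=1,2,\dots$:
>
> 1. **Start.** Set $(U_0,V_0)=\mathcal Q(Y_{j-1},Y_{j-1})$ and $X_0=V_0$.
> 2. **Gradient steps.** For $t=1,\dots,T$, set
> $$\begin{aligned}M_t&=(1-\theta_t)X_{t-1}+\theta_tV_{t-1},\\ (U_t,V_t)&=\mathcal Q\Big(U_{t-1}-\tfrac{1}{2\beta\theta_t}\nabla\mathcal L(M_t),\;Y_{j-1}\Big),\\ X_t&=(1-\theta_t)X_{t-1}+\theta_tV_t.\end{aligned}$$
> 3. **New anchor.** Let $Y_j$ be the rank-$r$ truncated SVD of $\bar X$.

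**The role of the anchor.** The projection $U=V$ of $Z$ onto the convex set $\mathcal C$ satisfies (3) with the two terms involving $Y$ deleted. The last term of (3) pays for lowering the rank, and it vanishes as the anchor approaches $X^\natural$. The nuclear norm term keeps the noise contribution proportional to $r$, even though the iterates have larger rank.

**Computing the relaxed oracle.** The oracle of [1] always yields a relaxed one.

**Lemma 1** (projection implementation). For every integer $m\ge1$, a relaxed oracle of precision $m$ and rank $12mr$ can be computed with at most $12m$ calls to $\mathcal P_{r,\mathcal C}$.

To avoid $\mathcal P_{r,\mathcal C}$, we need some room around the ground truth.

**Definition 2.** The problem has *margin* $\delta\in(0,1]$ if we are given a positive $\xi\ge\|X^\natural\|_\infty$ and a closed convex set $\mathcal K\ni X^\natural$ with the following property. If $W\in\mathcal K$, $\|V-W\|_\infty\le\delta\xi$, and the row space of $V$ lies in that of $W$, then $V\in\mathcal C$.

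This holds whenever $\mathcal K+\mathbb B_\infty(\delta\xi)\subseteq\mathcal C$, for example with $\mathcal K=\mathbb B_\infty(\xi)$ and $\mathcal C=\mathbb B_\infty((1+\delta)\xi)$. The row space clause also allows both sets to impose zero row sums.

**Lemma 2** (rounding implementation). Under margin $\delta$, a relaxed oracle of precision $m$ and rank $O(r(m+\delta^{-2}\log^2d))$ is obtained by solving

$$\min_{W\in\mathcal K,\,P,\,Q}\ \|W-Z\|_F^2+\frac{\|W-Y\|_*^2}{2mr}\quad\text{s.t.}\quad\begin{pmatrix}P&W\\W^\top&Q\end{pmatrix}\succeq0,\quad P_{ii},Q_{jj}\le\sqrt r\,\xi, \tag{4}$$

and rounding the solution in expected time polynomial in $d$. The output always satisfies Definition 1.

When $\mathcal K$ has a semidefinite description, as in Section 3.2, problem (4) is a semidefinite program. We count arithmetic operations and treat matrix factorizations as exact. Appendix A.2 shows that approximate solutions of (4) suffice.

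### 2.2 Convergence guarantee under approximate RSC/RSM

**Definition 3.** Let $0<\alpha\le\beta$ and $\epsilon_\alpha,\epsilon_\beta,\omega\ge0$. The loss satisfies *approximate RSC/RSM at rank $R$* if, whenever $X$ and $X+\Delta$ lie in $\mathcal C_R$,

$$\frac\alpha2\|\Delta\|_F^2-\epsilon_\alpha-\omega\|\Delta\|_*\le\mathcal L(X+\Delta)-\mathcal L(X)-\langle\nabla\mathcal L(X),\Delta\rangle\le\frac\beta2\|\Delta\|_F^2+\epsilon_\beta+\omega\|\Delta\|_*.$$

The assumption of [1] is the case $\omega=0$. Allowing $\omega>0$ gives sharper bounds in Section 3.

**Theorem 1.** Run Algorithm 1 with a relaxed oracle of rank $k\ge r$. Let $\Gamma=1$ for the plain schedule and $\Gamma=T=O(\sqrt\kappa)$ for the fast one. Suppose approximate RSC/RSM holds at rank $R=\Gamma k$, and put

$$\epsilon_n=\frac{r(\epsilon_\nabla+\omega)^2}{\alpha}+\Gamma(\epsilon_\alpha+\epsilon_\beta).$$

Then all $M_t$ and $X_t$ lie in $\mathcal C_R$, and in every period $j\ge1$,

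$$\|Y_j-X^\natural\|_F^2\le2^{-j}\|Y_0-X^\natural\|_F^2+\frac{C\epsilon_n}{\alpha}, \tag{5}$$

$$\min_{1\le t\le T}\mathcal L(X_t)-\mathcal L(X^\natural)\le2^{-j}\alpha\|Y_0-X^\natural\|_F^2+C\epsilon_n. \tag{6}$$

The feasible matrix $\bar X$ also satisfies (5). In particular:

- **(a)** Under margin $\delta$, the plain schedule achieves these bounds with no call to $\mathcal P_{r,\mathcal C}$, at rank $R=O(r(\kappa+\delta^{-2}\log^2d))$.
- **(b)** Given $\mathcal P_{r,\mathcal C}$, both schedules achieve them for every closed convex $\mathcal C$, at rank $R=O(\kappa r)$.

**Interpretation of Theorem 1.** Each period halves the optimization error, from any start. The algorithm needs no knowledge of the tolerances, the noise level or the initial distance. The bounds in [1] start from $h_0=\mathcal L(Y_0)-\mathcal L(X^\natural)$ with $Y_0\in\mathcal C_r$. For such a start, RSC gives $\alpha\|Y_0-X^\natural\|_F^2\le4h_0+8\epsilon_n$, so (5) and (6) can be put in the same form.

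**Comparison with AVPG.** Table 1 takes $\omega=0$, omits constants, and counts work per halving of the error. We abbreviate $e=r\epsilon_\nabla^2/\alpha$ and $\Lambda=\delta^{-2}\log^2d$.

| Method | Rank $R$ | Gradients | Calls to (1) | Error floor |
|---|---|---|---|---|
| AVPG [1] | $r\kappa\log\kappa$ | $\kappa\log\kappa$ | $\kappa\log\kappa$ | $e\kappa^2\log\kappa+\kappa\epsilon_\alpha+\epsilon_\beta$ |
| Rounding, plain | $r(\kappa+\Lambda)$ | $\kappa$ | none | $e+\epsilon_\alpha+\epsilon_\beta$ |
| Rounding, fast | $r(\kappa+\sqrt\kappa\Lambda)$ | $\sqrt\kappa$ | none | $e+\sqrt\kappa(\epsilon_\alpha+\epsilon_\beta)$ |
| Projection, plain | $r\kappa$ | $\kappa$ | $\kappa^2$ | $e+\epsilon_\alpha+\epsilon_\beta$ |
| Projection, fast | $r\kappa$ | $\sqrt\kappa$ | $\kappa$ | $e+\sqrt\kappa(\epsilon_\alpha+\epsilon_\beta)$ |

*Table 1. The rounding versions solve $O(1)$ instances of (4) per gradient.*

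The fast schedule has a larger coefficient on $\epsilon_\beta$ than (2). By (5), finishing with $O(\log\kappa)$ plain periods removes it, at a cost independent of the target accuracy.

**Limits of improvement.** The following facts concern the error, the oracle and the margin, in that order.

**Proposition 1.**

- **(a)** Let $r\le\min\{d_1,d_2\}$ and $\beta\ge2\alpha$. Under Definition 3, no estimator can guarantee a squared Frobenius error below $r\epsilon_\nabla^2/(4\alpha^2)+\epsilon_\alpha/(8\alpha)$, even with full knowledge of $\mathcal L$.
- **(b)** Computing $\mathcal P_{1,\mathbb B_\infty(1)}$ is NP-hard.
- **(c)** Fix $b\ge1$. Consider instances with $r=1$, an explicit spectrahedron $\mathcal C\subseteq\mathbb B_\infty(1)$, and an explicit convex quadratic loss. Suppose Definition 3 holds at rank $\lfloor(\log d)^b\rfloor$ with $\alpha=\beta=1$ and $\epsilon_n=0$. No randomized polynomial-time algorithm achieves $\|\hat X-X^\natural\|_F<1$ with probability $2/3$ on all such instances, unless NP has randomized algorithms with running time $N^{O(\log\log N)}$.

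## 3 Consequences for solving RGLM

### 3.1 Gaussian measurements and Frobenius norm ball

**Problem setup.** Let the $A_i$ have independent standard Gaussian entries, and let $\mathcal C$ be the Frobenius ball of radius $\xi_0\ge\|X^\natural\|_F$. Here (1) is a rank-$r$ SVD followed by rescaling, so we use Lemma 1.

**Theoretical guarantees.** Put $\underline B=\inf_{|x|\le C\xi_0}\psi''(x)$ and $\overline B=\sup_x\psi''(x)$, and assume $0<\underline B\le\overline B<\infty$. We use [1, Lemma 1], whose proof in Appendix B of that paper covers any rank $R$. If $n\ge CRd$, then with probability at least $1-C\exp(-cd)$, Definition 3 holds with zero tolerances, $\alpha\asymp\underline B$ and $\beta\asymp\overline B$, and moreover $\epsilon_\nabla^2\le Cc(\sigma)\overline Bd/n$. Substituting in Theorem 1(b) gives the following.

**Corollary 1.** If $n\ge C\kappa rd$, then with probability at least $1-C\exp(-cd)$, for all $j$,

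$$\|Y_j-X^\natural\|_F^2\le2^{-j}\|Y_0-X^\natural\|_F^2+\frac{C\kappa\,c(\sigma)}{\underline B}\cdot\frac{rd}{n}.$$

**Interpretation of Corollary 1.** Relative to [1, Corollary 1], the error bound is smaller by a factor $\kappa^2\log\kappa$ and the sample size by a factor $\log\kappa$.

### 3.2 Entrywise and pairwise sampling and infinity norm ball

**Problem setup.** Take $\psi(x)=\log(1+\exp x)$ and $c(\sigma)=1$. In one-bit matrix completion, $A_i=\sqrt{d_1d_2}\,e_ke_l^\top$, and we set $q=1$. In rank aggregation, $A_i=\sqrt{d_1d_2}\,e_k(e_l-e_{l'})^\top$, the rows of $X^\natural$ sum to zero, and we set $q=2$. All indices are independent and uniform.

**The choice of $\mathcal C$.** Given $a\ge\max\{1,\sqrt{d_1d_2}\|X^\natural\|_\infty\}$, let

$$\mathcal K=\mathbb B_\infty\big(a/\sqrt{d_1d_2}\big),\qquad\mathcal C=\mathbb B_\infty\big((a+1)/\sqrt{d_1d_2}\big).$$

For $q=2$, impose zero row sums on both sets. The margin is $\delta=1/a$. Set $\alpha=q\psi''(q(a+1))$ and $\beta=q/4$. Since $|(\log\psi'')'|\le1$, passing from $\mathcal K$ to $\mathcal C$ changes $\kappa$ by at most a constant factor.

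**Theoretical guarantees.** The proof of the next result is in Appendix B.

**Corollary 2.** Let $n\ge Cd\log d$, and for $q=2$ also let $n<d^2\log d$. Run ANPG with the rounding implementation and either schedule. With probability at least $1-Cd^{-2}$, for all $j$,

$$\|Y_j-X^\natural\|_F^2\le2^{-j}\|Y_0-X^\natural\|_F^2+Ca^2\kappa^2\,\frac{rd\log d}{n}.$$

**Interpretation of Corollary 2.** Here $a\asymp\log\kappa$, so the coefficient of $rd\log d/n$ is $O(\kappa^2\log^2\kappa)$. Corollaries 2 and 3 of [1] have coefficient $\kappa^4\log\kappa$ and assume the oracle (1). The extra rank spent on rounding does not enter our error. The dependence on $r,d,n$ is the one already known for convex relaxation in these models.

## 4 Discussion

Global linear convergence does not require the regularity projection oracle once the constraint leaves an entrywise margin. Three limitations remain.

- **Cost per iteration.** Solving (4) takes polynomial time but is far more expensive than a truncated SVD.
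- **Rank overhead.** Theorem 1(a) needs additional rank $O(r\delta^{-2}\log^2d)$, so for small $\kappa$ it assumes RSC/RSM at a higher rank than [1]. We do not know whether this is necessary.
- **The smoothness tolerance.** Proposition 1(a) does not cover the term $\epsilon_\beta$, and we make no optimality claim for it.

## References

1. L. Ding, Y. Zhang, Y. Chen. Low-rank matrix recovery with non-quadratic loss: projected gradient method and regularity projection oracle. arXiv:2008.13777.
2. S. Negahban, M. Wainwright. Restricted strong convexity and weighted matrix completion. *JMLR*, 2012.
3. M. Davenport, Y. Plan, E. van den Berg, M. Wootters. 1-bit matrix completion. arXiv:1209.3672.
4. T. Cai, W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. arXiv:1309.6013.
5. A. Agarwal, S. Negahban, M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. arXiv:1104.4824.
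6. M. Wainwright. *High-Dimensional Statistics*. Cambridge, 2019.
7. P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. arXiv:1410.5137.
8. H. Liu, R. F. Barber. Between hard and soft thresholding. arXiv:1804.08841.
9. K. Axiotis, M. Sviridenko. Iterative hard thresholding with adaptive regularization. arXiv:2204.08274.
10. H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.
11. R. F. Barber, W. Ha. Gradient descent with non-convex constraints: local concavity determines convergence. *Inf. Inference*, 2018.
12. W. de Vazelhes, X.-T. Yuan, B. Gu. Optimization over sparse support-preserving sets. arXiv:2506.08558.
13. Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li. Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls. *NeurIPS*, 2017.
14. D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.
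15. D. Garber. First-order sparse convex optimization: better rates with sparse updates. arXiv:2506.19075.
16. N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.
17. N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.
18. S. Budzinskiy. On the distance to low-rank matrices in the maximum norm. arXiv:2312.12905.
19. A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 2006.
20. O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
21. L. Jones. A simple lemma on greedy approximation in Hilbert space. *Ann. Statist.*, 1992.
22. G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2016.
23. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
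24. N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.
25. J. Rohn. Computing the norm $\|A\|_{\infty,1}$ is NP-hard. *Linear Multilinear Algebra*, 2000.
26. R. Curto, L. Fialkow. Solution of the truncated complex moment problem for flat data. *Mem. AMS*, 1996.
27. V. Guruswami, X. Ren, S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545.
28. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

## A Proofs and lemmas for Section 2

In the appendices, $\|\cdot\|$ is the Frobenius norm of a matrix or the Euclidean norm of a vector.

### A.1 Lemmas for the relaxed oracle

**Proof of Lemma 1.** Let $J=12m-1$, $\mu=2/(3m)$ and $\eta_i=2/(i+1)$. Starting from $W_0=Y$ and $q_0=0$, set, for $i=1,\dots,J$,

$$S_i=\mathcal P_{r,\mathcal C}\left(\frac{Z-(1-\eta_i)W_{i-1}+\mu Y}{\eta_i+\mu}\right),$$

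$$W_i=(1-\eta_i)W_{i-1}+\eta_iS_i,\qquad q_i=(1-\eta_i)q_{i-1}+\eta_i\|S_i-Y\|^2.$$

Completing the square shows that $S_i$ minimizes $\Phi_i:=\|W_i-Z\|^2+\mu q_i$ over $\mathcal C_r$. Comparing with any $S\in\mathcal C_r$ gives

$$\Phi_i\le(1-\eta_i)\Phi_{i-1}+\eta_i\big(\|S-Z\|^2+\mu\|S-Y\|^2\big)-\eta_i(1-\eta_i)\|W_{i-1}-S\|^2.$$

Unrolling the recursions produces the weights $w_i=2i/(J(J+1))$. They sum to one, and $\sum_iw_i\eta_i\le4/(J+1)=1/(3m)$. Return

$$V=W_J=\sum_iw_iS_i\in\mathcal C_{Jr},\qquad U=\sum_iw_i\big((1-\eta_i)W_{i-1}+\eta_iY\big).$$

By convexity, $\|U-S\|^2\le\sum_iw_i(1-\eta_i)\|W_{i-1}-S\|^2+\|Y-S\|^2/(3m)$. Hence, for every $S\in\mathcal C_r$,

$$\|V-Z\|^2+\frac{2q_J}{3m}+\|U-S\|^2\le\|S-Z\|^2+\frac{\|S-Y\|^2}{m}, \tag{7}$$

where $q_J=\sum_iw_i\|S_i-Y\|^2$.

Average (7) over $S=S_i$ with weights $w_i$. The variance $\sum_iw_i\|S_i-V\|^2$ appears on both sides and cancels, leaving $\|U-V\|^2\le q_J/(3m)$. Each $S_i-Y$ has rank at most $2r$, so $\|V-Y\|_*^2\le2rq_J$. These two bounds and (7) at $S=X^\natural$ give (3), because $\nu\ge6$. ∎

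The next lemma is the basis of the rounding implementation. Its Frobenius error depends only on the distance $\tau$ to the anchor, and the anchor may have arbitrarily large entries.

**Lemma 3** (rank reduction). Let $W=AB^\top$, where all rows of $A$ and $B$ have squared norm at most $\gamma$. Let $Y$ have rank at most $r$, and put $\tau=\|W-Y\|_*$. Fix an integer $p\ge1$, a number $0<s\le\gamma$, and a matrix $G$. In expected polynomial time one can find $V=W+E$, with row space contained in that of $W$, such that

$$\operatorname{rank}V\le p+C\big(r\log d+\gamma^2s^{-2}\log^2d\big)$$

and

$$\|E\|_\infty\le s,\qquad\|E\|^2\le\frac{1800\tau^2}{p},\qquad\|E\|_*\le900\tau,\qquad\langle G,E\rangle\le0. \tag{8}$$

**Proof.** If the rank bound is at least $d$, take $V=W$. Otherwise let $L=\lceil\log_2d\rceil+1$.

*Step 1: remove the anchor while keeping the rows short.* The eigenvalues of $AA^\top$ lie in $[0,d\gamma]$. Round each up to the nearest element of $\{\gamma,2\gamma,4\gamma,\dots\}$, keeping the eigenvectors. The resulting matrix $P$ has at most $L$ distinct eigenvalues and satisfies

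$$AA^\top\preceq P\preceq2AA^\top+\gamma I.$$

In particular, $P_{ii}\le3\gamma$.

Project the column space of $Y$ onto each eigenspace of $P$, and let $\Pi$ be the orthogonal projector onto the sum of these images. Then $\operatorname{rank}\Pi\le rL$, $\Pi Y=Y$, and $\Pi$ commutes with $P$. Put

$$D=(I-\Pi)W=(I-\Pi)(W-Y),$$

so that $\|D\|_*\le\tau$. If $D=0$, take $V=W$. Otherwise, commutation gives

$$(I-\Pi)AA^\top(I-\Pi)\preceq(I-\Pi)P(I-\Pi)\preceq P.$$

Replace $A$ by $(I-\Pi)A$. Now $D=AB^\top$, and the squared row norms of $A$ and $B$ are at most $3\gamma$ and $\gamma$, respectively.

*Step 2: align the factorization with the nuclear norm.* If $Ax=0$ or $Bx=0$ for a unit vector $x$, multiply both factors on the right by an orthonormal basis of $x^\perp$. This preserves $D$ and does not increase any row norm. After repeating, both factors have full column rank, and the columns of $B$ span the row space of $D$.

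The compact SVD gives $D=A_0B_0^\top$ with $\|A_0\|^2=\|B_0\|^2=\|D\|_*$. Then $A_0=AF$ and $B_0=BF^{-\top}$ for an invertible $F$. If $F=O\Sigma O'^\top$ is an SVD, then

$$A_0O'=AO\Sigma,\qquad B_0O'=BO\Sigma^{-1}.$$

Replace $(A,B)$ by $(AO,BO)$, which preserves row norms. The entries of $\Sigma$ cancel in the products of column norms. By Cauchy–Schwarz, the columns $a_k,b_k$ therefore satisfy

$$\sum_k\|a_k\|\|b_k\|\le\|A_0O'\|\|B_0O'\|\le\tau.$$

*Step 3: group the columns by scale.* Whenever $\|b_k\|/\|a_k\|>\sqrt d$, scale $a_k$ up and $b_k$ down by the same factor until the ratio equals $\sqrt d$. The enlarged columns of $A$ have total squared norm at most $\|B\|^2/d\le\gamma$. Treat ratios below $1/\sqrt d$ symmetrically; the enlarged columns of $B$ have total squared norm at most $3\gamma$. The products $a_kb_k^\top$ are unchanged, and every row of $A$ and $B$ now has squared norm at most $4\gamma$.

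Split the columns into at most $L$ groups, within each of which the ratios differ by at most a factor $2$. Let $A_l,B_l$ be the submatrices of group $l$, and let $\tau_l$ be its sum of $\|a_k\|\|b_k\|$. Then

$$D=\sum_lA_lB_l^\top,\qquad\sum_l\tau_l\le\tau,\qquad\|A_l\|^2\|B_l\|^2\le2\tau_l^2.$$

*Step 4: sketch each group.* Let $p_0=\lceil C_0\gamma^2s^{-2}\log d\rceil$ for a large universal $C_0$, and let $p_l=p_0+\lceil p\tau_l/\tau\rceil$ for $l\ge1$. With independent standard Gaussian vectors $g_{lu}$, set

$$V=\Pi W+\sum_l\frac1{p_l}\sum_{u=1}^{p_l}(A_lg_{lu})(B_lg_{lu})^\top.$$

Then $\mathbb EV=W$, the row space of $V$ lies in that of $W$, and $\operatorname{rank}V\le rL+L(p_0+1)+p$.

We have $\mathbb E\|A_lg\|^4\le3\|A_l\|^4$, and likewise for $B_l$. Independence and Cauchy–Schwarz give

$$\mathbb E\|E\|^2\le\sum_l\frac{6\tau_l^2}{p_l}\le\frac{6\tau^2}{p},\qquad\mathbb E\|E\|_*\le\tau+\sum_l\|A_l\|\|B_l\|\le3\tau.$$

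By Markov's inequality, the second and third conditions in (8) each fail with probability at most $1/300$.

Every linear functional of $E$ is a centered Gaussian quadratic form. It can thus be written as $\zeta=\sum_k\mu_k(z_k^2-1)$ with independent standard normals $z_k$. For the entry $E_{ij}$, let $x_l$ be row $i$ of $A_l$ and $y_l$ row $j$ of $B_l$. The form is block diagonal, with $p_l$ copies of the symmetric part of $x_ly_l^\top/p_l$ for each $l$. Consequently,

$$\max_k|\mu_k|\le\frac{4\gamma}{p_0},\qquad\sum_k\mu_k^2\le\sum_l\frac{\|x_l\|^2\|y_l\|^2}{p_l}\le\frac{16\gamma^2}{p_0}.$$

Bernstein's inequality [23, Theorem 2.8.2] states that

$$\mathbb P(|\zeta|>s)\le2\exp\left(-c\min\left\{\frac{s^2}{\sum_k\mu_k^2},\frac{s}{\max_k|\mu_k|}\right\}\right).$$

Since $s\le\gamma$, a union bound over the entries shows that the first condition in (8) fails with probability at most $1/300$ for large $C_0$.

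Finally, take $\zeta=\langle G,E\rangle$, which we may assume is not identically zero. Direct computation gives

$$\mathbb E\zeta^2=2\sum_k\mu_k^2,\qquad\mathbb E\zeta^4=12\Big(\sum_k\mu_k^2\Big)^2+48\sum_k\mu_k^4\le15(\mathbb E\zeta^2)^2.$$

Hölder's inequality, the identity $\mathbb E\zeta=0$, and Cauchy–Schwarz yield

$$\frac{\mathbb E\zeta^2}{15}\le\frac{(\mathbb E\zeta^2)^3}{\mathbb E\zeta^4}\le(\mathbb E|\zeta|)^2=4\big(\mathbb E[\zeta\mathbf 1_{\zeta<0}]\big)^2\le4\,\mathbb E\zeta^2\;\mathbb P(\zeta<0).$$

So the last condition in (8) holds with probability at least $1/60$. All four hold with probability at least $1/60-3/300=1/150$. They can be checked directly, and we resample until they hold. ∎

**Proof of Lemma 2.** A matrix of rank at most $r$ with entries bounded by $\xi$ factors as $AB^\top$ with all squared row norms at most $\sqrt r\xi$ [24, Lemma 4.2]. Hence $X^\natural$ is feasible in (4).

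Let $U$ be the optimal $W$, and let $\tau=\|U-Y\|_*$. The objective is $2$-strongly convex in $W$, and $\|X^\natural-Y\|_*^2\le2r\|X^\natural-Y\|^2$. Therefore

$$\|U-Z\|^2+\frac{\tau^2}{2mr}+\|U-X^\natural\|^2\le\|X^\natural-Z\|^2+\frac{\|X^\natural-Y\|^2}{m}. \tag{9}$$

Factoring the semidefinite block in (4) gives a factorization of $U$ as in Lemma 3, with $\gamma=\sqrt r\xi$. Apply that lemma with $s=\delta\xi$, $p=14400mr$ and $G=U-Z$. The output $V=U+E$ has the required rank, and it lies in $\mathcal C$ by Definition 2. By (8),

$$\|V-Z\|^2+\|U-V\|^2\le\|U-Z\|^2+2\|E\|^2\le\|U-Z\|^2+\frac{\tau^2}{4mr}$$

and

$$\frac{\|V-Y\|_*^2}{\nu mr}\le\frac{901^2\tau^2}{\nu mr}=\frac{\tau^2}{4mr}.$$

Combining these bounds with (9) gives (3). ∎

### A.2 Proof of Theorem 1

In the plain schedule, $M_t=V_{t-1}$ and $X_t=V_t$. In the fast schedule, $M_1=X_0=V_0$, and all other $M_t,X_t$ are convex combinations of $V_1,\dots,V_T$. So these matrices lie in $\mathcal C_R$.

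Fix a period with anchor $Y$, and write $\rho=\|Y-X^\natural\|$ and $\bar\epsilon=\epsilon_\alpha+\epsilon_\beta$. Then $\|Y-X^\natural\|_*\le\sqrt{2r}\rho$. Define

$$h_t=\mathcal L(X_t)-\mathcal L(X^\natural),\qquad a_t=\|U_t-X^\natural\|^2+\|U_t-V_t\|^2,$$

$$v_t=\|V_t-Y\|_*,\qquad x_t=\|X_t-Y\|_*,\qquad e_t=\frac1T\Big(\rho^2-\frac{v_t^2}{\nu r}\Big),\qquad N^2=\frac1T\sum_{t=0}^Tv_t^2.$$

By Cauchy–Schwarz, any $T$ of the $v_t$ sum to at most $TN$. The first oracle call gives $a_0\le\rho^2+e_0$, so

$$a_0+\sum_{t=1}^Te_t\le3\rho^2-\frac{N^2}{\nu r}. \tag{10}$$

*One iteration.* Write $\theta=\theta_t$ and $g=\nabla\mathcal L(M_t)$. Expanding (3) at $Z=U_{t-1}-g/(2\beta\theta)$ gives

$$\frac{\langle g,V_t-X^\natural\rangle}{\beta\theta}+\|V_t-U_{t-1}\|^2+a_t\le\|U_{t-1}-X^\natural\|^2+e_t.$$

Add $\|U_{t-1}-V_{t-1}\|^2$ to both sides, and use $\frac12\|V_t-V_{t-1}\|^2\le\|V_t-U_{t-1}\|^2+\|U_{t-1}-V_{t-1}\|^2$. This yields

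$$\theta\langle g,V_t-X^\natural\rangle+\frac{\beta\theta^2}{2}\|V_t-V_{t-1}\|^2\le\beta\theta^2(a_{t-1}-a_t+e_t). \tag{11}$$

The affine function $\ell(X)=\mathcal L(M_t)+\langle g,X-M_t\rangle$ satisfies

$$\ell(X_t)=(1-\theta)\ell(X_{t-1})+\theta\ell(X^\natural)+\theta\langle g,V_t-X^\natural\rangle.$$

Bound $\mathcal L(X_t)-\ell(X_t)$ by RSM, using $X_t-M_t=\theta(V_t-V_{t-1})$. For $X=X_{t-1}$ and $X=X^\natural$, RSC gives $\ell(X)\le\mathcal L(X)+\epsilon_\alpha+\omega\|X-M_t\|_*$. Together with (11), we obtain

$$h_t\le(1-\theta_t)h_{t-1}+\beta\theta_t^2(a_{t-1}-a_t+e_t)+\bar\epsilon+\omega\theta_tb_t, \tag{12}$$

where

$$\begin{aligned}b_t&=\|V_t-V_{t-1}\|_*+(1-\theta_t)\|X_{t-1}-V_{t-1}\|_*+\|M_t-X^\natural\|_*\\&\le v_t+2v_{t-1}+2(1-\theta_t)x_{t-1}+\sqrt{2r}\rho.\end{aligned}$$

*One period.* Let $\bar h$ and $\bar x$ be the averages of $h_t$ and $x_t$ with the weights that define $\bar X$. We claim that, for some $\lambda\in[\alpha/289,\alpha/64]$,

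$$\bar h\le\lambda\Big(3\rho^2-\frac{N^2}{\nu r}\Big)+\Gamma\bar\epsilon+\omega\big(14N+\sqrt{2r}\rho\big),\qquad\bar x\le2N. \tag{13}$$

For the plain schedule, $x_t=v_t$. Averaging (12) over $t$ and using (10) gives (13) with $\lambda=\beta/T$.

For the fast schedule, $\theta_t$ is decreasing, and induction gives

$$\frac t2\le\frac1{\theta_t}\le t,\qquad\sum_{i=1}^t\frac1{\theta_i}=\frac1{\theta_t^2},\qquad X_t=\theta_t^2\sum_{i=1}^t\frac{V_i}{\theta_i}.$$

It follows that $x_T\le\theta_TTN\le2N$ and

$$(1-\theta_t)x_{t-1}\le\theta_t^2\sum_{1\le i<t}\frac{v_i}{\theta_i}\le\theta_tTN.$$

Therefore

$$\theta_T^2\sum_{t=1}^T\frac{b_t}{\theta_t}\le3\theta_TTN+2\theta_T^2T^2N+\sqrt{2r}\rho\le14N+\sqrt{2r}\rho.$$

Multiply (12) by $\theta_T^2/\theta_t^2\le1$ and sum over $t$. The terms in $h_t$ and $a_t$ telescope, and (10) gives (13) with $\lambda=\beta\theta_T^2\in[\beta/T^2,4\beta/T^2]$.

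*Contraction.* Put $\varphi=\epsilon_\nabla+\omega$. RSC at $X^\natural$ and the duality of the operator and nuclear norms give

$$\frac\alpha2\|X_t-X^\natural\|^2\le h_t+\epsilon_\alpha+\varphi\big(x_t+\sqrt{2r}\rho\big).$$

After averaging, both $\bar h$ and $\frac\alpha2\|\bar X-X^\natural\|^2$ are at most $H:=\bar h+\epsilon_\alpha+\varphi(2N+\sqrt{2r}\rho)$. By (13) and Young's inequality,

$$\begin{aligned}H&\le3\lambda\rho^2-\frac{\lambda N^2}{\nu r}+16\varphi N+2\sqrt{2r}\,\varphi\rho+2\Gamma\bar\epsilon\\&\le4\lambda\rho^2+\frac{(64\nu+2)r\varphi^2}{\lambda}+2\Gamma\bar\epsilon\;\le\;\frac\alpha{16}\rho^2+C\epsilon_n.\end{aligned} \tag{14}$$

Since $Y_j$ is a best rank-$r$ approximation of $\bar X$, we have $\|Y_j-X^\natural\|\le2\|\bar X-X^\natural\|$. Thus

$$\|Y_j-X^\natural\|^2\le\frac{8H}{\alpha}\le\frac12\|Y_{j-1}-X^\natural\|^2+\frac{C\epsilon_n}{\alpha}.$$

Iterating proves (5). Substituting the bound on $\|Y_{j-1}-X^\natural\|$ into (14) proves (6) and the claim for $\bar X$. Parts (a) and (b) follow from Lemmas 2 and 1, respectively, with $m=T$. ∎

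**Approximate solutions of (4).** The feasible matrices $W$ form a set of diameter at most $2d\sqrt r\xi$. A feasible solution with objective gap $\zeta$ lies within distance $\sqrt\zeta$ of the optimum. It therefore satisfies (9), and its rounding satisfies (3), up to the additive error $\zeta'=\zeta+4d\xi\sqrt{r\zeta}$. This adds at most $(T+1)\lambda\zeta'\le2\beta\zeta'$ to (13), and hence $O(\beta\zeta')$ to $\epsilon_n$. For the sets of Section 3.2, such a solution takes time polynomial in the input size and $\log(1/\zeta)$.

### A.3 Proof of Proposition 1

**(a)** Take $\mathcal C=\mathbb R^{d_1\times d_2}$ and $\mathcal L(X)=\alpha(\|X\|-u)_+^2$, where $u=\sqrt{\epsilon_\alpha/(8\alpha)}$. Its gradient is $2\alpha(X-\pi(X))$, where $\pi$ projects onto the Frobenius ball of radius $u$. So $\mathcal L$ is $2\alpha$-smooth. Since $\|\pi(X)\|\le u$, the middle term in Definition 3 is at least

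$$\alpha\|\Delta\|^2-4\alpha u\|\Delta\|\ge\frac\alpha2\|\Delta\|^2-\epsilon_\alpha.$$

Let $J$ have rank $r$ and all nonzero singular values equal to one. At the two matrices $\pm\big(u/\sqrt r+\epsilon_\nabla/(2\alpha)\big)J$, the gradient is $\pm\epsilon_\nabla J$. Both are thus admissible ground truths for the same loss. Any estimate is at distance at least $u+\sqrt r\epsilon_\nabla/(2\alpha)$ from one of them.

**(b)** For an integer matrix $G$, computing $\mathrm{opt}=\max u^\top Gv$ over sign vectors is NP-hard [25]. This value is also the maximum of $\langle G,V\rangle$ over $V\in\mathbb B_\infty(1)$ of rank at most one. The projection $V$ of $d_1d_2G$ maximizes $\langle G,V\rangle-\|V\|^2/(2d_1d_2)$ over that set. Hence $\mathrm{opt}-\frac12\le\langle G,V\rangle\le\mathrm{opt}$, which determines the integer $\mathrm{opt}$.

**(c)** We use a flat extension argument in the style of [26]. Moment matrices are used for related rank gaps over finite fields in [27].

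By [28], it suffices to find the satisfying assignment $z\in\{\pm1\}^N$ of a uniquely satisfiable 3-CNF formula. Let $\ell=\lceil2b\log_2\log N\rceil$, and index rows and columns by the subsets of $[N]$ of size at most $\ell$. Then $d\le(N+1)^\ell=N^{O(\log\log N)}$, and $2^\ell>(\log d)^b$ for large $N$.

Work with polynomials on $\{\pm1\}^N$, and write $x_I=\prod_{i\in I}x_i$. Let $\mathcal C$ consist of the positive semidefinite matrices $X_{IJ}=y(x_Ix_J)$, where $y$ is a linear functional on polynomials of degree at most $2\ell$. We require $y(1)\le1$, and that $y$ vanish on the indicator of violating each clause. This is a spectrahedron in $\mathbb B_\infty(1)$, and it contains $X^\natural=(z_Iz_J)_{I,J}$.

We claim that every $X\in\mathcal C$ of rank below $2^\ell$ is a multiple of $X^\natural$. Let $\mathcal H$ be the space of polynomials of degree at most $\ell$ with inner product $y(fg)$, modulo null vectors. Its dimension is $\operatorname{rank}X$.

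If $|I|=\ell$, the $2^\ell$ monomials in the variables of $I$ are dependent in $\mathcal H$. So some nonzero $f$ in those variables has $y(f^2)=0$. Multiplying $f$ by a monomial in those variables does not change $f^2$, so we may assume that its coefficient of $x_I$ is nonzero. Thus polynomials of degree below $\ell$ span $\mathcal H$.

For such polynomials, define $T_i[f]=[x_if]$. Since $y((x_if)^2)=y(f^2)$, this is a well-defined isometry of $\mathcal H$, and it is self-adjoint. The $T_i$ commute, because $\langle T_iT_j[f],[g]\rangle=y(x_ix_jfg)$. Also, $[x_I]=\prod_{i\in I}T_i[1]$ for $|I|\le\ell$.

Expanding $[1]$ in the joint eigenspaces of the $T_i$ now expresses $y$ as a nonnegative combination of evaluations at points of $\{\pm1\}^N$. The clause constraints leave only the point $z$, which proves the claim.

Finally, take $\mathcal L(X)=\frac{d^2}{2}(X_{\emptyset\emptyset}-1)^2$. On multiples of $X^\natural$ it equals $\frac12\|X-X^\natural\|^2$, and $\nabla\mathcal L(X^\natural)=0$. So Definition 3 holds with $\alpha=\beta=1$ and $\epsilon_n=0$. If $\|\hat X-X^\natural\|<1$, then $z_i=\operatorname{sign}\hat X_{\emptyset,\{i\}}$ for every $i$. ∎

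## B Proofs for Section 3

**Proof of Corollary 2.** Let $\eta=d\log d/n$. We use two known estimates, which hold together with probability at least $1-Cd^{-2}$. The first is $\epsilon_\nabla\le C\sqrt\eta$ [1, Lemmas 2 and 3, proved in Appendix B there]. The second is

$$\left|\frac1n\sum_{i=1}^n\langle A_i,\Delta\rangle^2-q\|\Delta\|^2\right|\le C\big(u\|\Delta\|_*\sqrt\eta+u^2\eta\big),\qquad u=\sqrt{d_1d_2}\|\Delta\|_\infty. \tag{15}$$

For $q=1$, it holds for all $\Delta$ [6, Theorem 10.17]. For $q=2$ and $n<d^2\log d$, it holds for all $\Delta$ with zero row sums [1, Appendix B].

If $X$ and $X+\Delta$ lie in $\mathcal C$, then $u\le4a$. Along the segment between them, every measurement has absolute value at most $q(a+1)$. By Taylor's theorem, the middle term in Definition 3 lies between

$$\frac{\psi''(q(a+1))}{2n}\sum_i\langle A_i,\Delta\rangle^2\qquad\text{and}\qquad\frac1{8n}\sum_i\langle A_i,\Delta\rangle^2.$$

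By (15), Definition 3 holds at every rank with the stated $\alpha,\beta$, with $\omega=Ca\sqrt\eta$, and with $\epsilon_\alpha=\epsilon_\beta=Ca^2\eta$. Since $1/\alpha\le4\kappa$ and $\Gamma\le17\sqrt\kappa$,

$$\frac{\epsilon_n}{\alpha}\le C\big(r\kappa^2+\kappa^{3/2}\big)a^2\eta\le Ca^2\kappa^2r\eta.$$

Lemma 2 and Theorem 1 complete the proof. ∎
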